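# Online Weighted Colorful Multi-cover and Submodular Cover Have No Deterministic Polylogarithmic Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ elements and $m$ subsets, each subset having a cost and one of $k$ colors. The *colorful multi-cover problem* asks for a cheapest subcollection that covers each element by sets of $R$ different colors. In the online version, the instance is known in advance and some of its elements arrive one at a time. This is a special case of online submodular cover, so it has a randomized polylogarithmic competitive ratio.

We prove that this guarantee cannot be derandomized, even with unlimited computation. Every deterministic algorithm has ratio at least $(R-1)/2$ on an instance of size $R^{O(\log R)}$, which gives a lower bound of $2^{\Omega(\sqrt{\log(mn)})}$. More generally, replace "$R$ different colors" by any monotone Boolean rule. For instance sizes $N\ge k^{C\log k}$, where $C$ is an absolute constant, the best deterministic ratio is the logarithm of the number of clauses of the rule, up to additive and multiplicative terms polylogarithmic in $N$.

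The weights are essential. With unit costs, every known family of $n$ monotone submodular constraints with values in $\{0,\dots,R\}$ has a deterministic $O(\log^7(mnR))$-competitive algorithm, whose running time is not polynomial.

## 1 Introduction

The *colorful multi-cover* problem extends weighted set multi-cover as follows. We have a ground set $\mathcal U$ of $n$ elements and an indexed family $\mathcal S$ of $m$ subsets. Each $S\in\mathcal S$ has a cost $c(S)>0$ and a color $\chi(S)\in[k]$. Every color is used, so $k\le m$. For $A\subseteq\mathcal S$, let
$$\mathrm{col}(e,A)=\{\chi(S): S\in A,\ e\in S\}.$$
An element $e$ has a requirement $r_e\le R$, and $A$ *satisfies* $e$ if $|\mathrm{col}(e,A)|\ge r_e$. Sets of one color model resources that fail together, such as different beams of one sensor. When all colors are distinct, we get ordinary set multi-cover.

We consider two generalizations.

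- In the *$g$-cover* problem, we fix a nonconstant monotone rule $g:2^{[k]}\to\{0,1\}$. A collection $A$ satisfies $e$ if $g(\mathrm{col}(e,A))=1$.
- In the *submodular cover* problem, each element has a monotone submodular function $f_e:2^{\mathcal S}\to\{0,\dots,R\}$. A collection $A$ satisfies $e$ if $f_e(A)=f_e(\mathcal S)$. Colorful multi-cover is the case of the matroid rank functions $f_e(A)=\min\{r_e,|\mathrm{col}(e,A)|\}$.

We always assume that $\mathcal S$ satisfies every element.

In the online versions, the algorithm knows the entire instance, including every element's constraint. An adversary presents some of the elements one at a time. The algorithm must satisfy each on arrival, and its purchases are permanent. Advance knowledge is what makes the deterministic question interesting, since without it even set cover has a trivial lower bound of $m$.

An algorithm is *$\rho$-competitive* if it always pays at most $\rho\cdot OPT+\alpha$. Here $OPT$ is the least cost of satisfying the presented elements and $\alpha$ is an absolute constant. Scaling the costs removes $\alpha$ from our lower bounds, so we ignore it. For a randomized algorithm we take the expected cost on a sequence fixed in advance. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least 1.

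Alon et al. [1] gave a deterministic $O(\log m\log n)$-competitive algorithm for online weighted set cover on a known instance, with a nearly matching lower bound. Levin [12] proved a nearly matching lower bound for randomized algorithms. Randomized algorithms for multi-cover were given by Alon, Azar and Gutner [2], Berman and DasGupta [3], and Chen et al. [9]. The first of these papers notes that the derandomization of [1] does not seem to apply, and the last asks for a deterministic algorithm. Gupta and Levin [10, Theorem 1] extended the randomized approach to all submodular constraints. Applied to the sum of the presented functions, their theorem gives ratio $O(\log m\log(nR))$.

The usual method in this area is to maintain a fractional solution by primal-dual updates [7] and round it. Randomness has been removed for non-metric facility location [5], node-weighted Steiner forest [6] and disjoint set covers [4]. There is also a generic deterministic method: write each constraint as a conjunction of clauses and run [1] on all the clauses (see [13] for a recent use). It looks wasteful, because a single constraint can have exponentially many clauses.

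In this paper, we ask how far the derandomization sought in [2,9] can extend. We prove three results.

1. **For every monotone rule, the generic method is optimal up to polylogarithmic factors**, on weighted instances of quasi-polynomial size (Theorem 1).
2. **Weighted colorful multi-cover, and hence weighted submodular cover, has no deterministic polylogarithmic ratio** (Theorem 2). On our instances the deterministic ratio is $\Omega(R)$, while the randomized ratio is $O(\log^4R)$.
3. **With unit costs and unlimited computation, submodular cover has deterministic ratio $O(\log^7(mnR))$** (Theorem 3). If the costs vary by a factor $\Gamma$, the bound grows by a factor $\Gamma$. Some polynomial dependence on $\Gamma$ is necessary.

Our lower bounds use many sets of each color, so they do not apply to ordinary set multi-cover.

To our knowledge, the earlier lower bounds for submodular cover on a known instance were those inherited from set cover. We also know of no earlier deterministic polylogarithmic ratio for general submodular constraints with unit costs. Hoppenworth et al. [11] recently proved lower bounds of the form $\exp(\Omega(\sqrt{\log n}))$ for online directed Steiner network and for covering with a submodular *objective*. Their bounds hold for randomized algorithms too, so they do not separate the two kinds of algorithm.

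## 2 A Set System in Which Any Chosen Colors Are Cheap

In this section, we construct a small set system with the following property. For each of the $2^k$ subsets $H$ of colors, some block of elements is cheap to cover in every color of $H$ and expensive to cover using the remaining colors.

The construction uses the familiar fact that a low-degree polynomial can be checked along a line. Raz [15] and Chakrabarti et al. [8] use this check to let a verifier who remembers one evaluation of a polynomial verify another. Here the elements act as verifiers and the sets act as proofs.

Let $k,b\ge2$ and $\mu\ge1$ be integers with $b^\mu\ge k$. Put $\Delta=\mu(b-1)$, and let $p>b$ be a prime. Let $I=\{0,\dots,b-1\}\subseteq\mathbb F_p$, and identify the colors with $k$ distinct points of $I^\mu$. Define
$$X=\{x\in\mathbb F_p^\mu:x_1\notin I\},\qquad V=\{v\in\mathbb F_p^\mu:v_1=1\},\qquad \mathcal U=X\times\mathbb F_p .$$
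Take any color $w$, any $v\in V$, and any polynomial $q\in\mathbb F_p[t]$ of degree at most $\Delta$ with $q(0)=1$. For each such triple, create the *line set*
$$S(w,v,q)=\{(w+tv,\ q(t)) : t\in\mathbb F_p,\ w+tv\in X\}$$
of color $w$. There are at most $p^{\mu+1}$ elements and $kp^{\mu-1+\Delta}$ line sets.

**Lemma 1.** *Every element lies in a line set of every color. For every set $H$ of colors, there is a block $E_H\subseteq\mathcal U$ of $(p-b)p^{\mu-1}$ elements such that:*

1. *if $w\in H$, then $p^{\mu-1}$ line sets of color $w$ cover $E_H$;*
2. *if $w\notin H$, then each line set of color $w$ contains at most $\Delta$ elements of $E_H$.*

*Proof.* Fix a color $w$. Every $x\in X$ can be written as $w+tv$ with $t=x_1-w_1\ne0$ and $v=(x-w)/t\in V$. A polynomial of degree at most one can take the value 1 at 0 and any prescribed value at $t$. This proves the first assertion.

By interpolation, there is a polynomial $P_H$ of degree at most $b-1$ in each of $\mu$ variables that equals 1 on $H$ and 0 on $I^\mu\setminus H$. Let
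$$E_H=\{(x,P_H(x)):x\in X\}.$$
For $v\in V$, the polynomial $q_v(t)=P_H(w+tv)$ has degree at most $\Delta$, and $q_v(0)=P_H(w)$.

If $w\in H$, then $q_v(0)=1$. So the $p^{\mu-1}$ line sets $S(w,v,q_v)$ exist, and together they cover $E_H$.

If $w\notin H$, then $q_v(0)=0$. For any line set $S(w,v,q)$, the polynomial $q-q_v$ is therefore nonzero. Distinct elements of $S(w,v,q)\cap E_H$ give distinct roots of it, so there are at most $\Delta$ such elements. □

## 3 The Deterministic Competitive Ratio of the Online Weighted $g$-Cover Problem

In this section, we determine the deterministic ratio of every rule up to polylogarithmic terms.

Let $\mathcal H(g)$ be the family of inclusion-maximal sets $H$ with $g(H)=0$, and let $h(g)=|\mathcal H(g)|$. By monotonicity,
$$g(Y)=1\iff Y\not\subseteq H\ \text{ for all }H\in\mathcal H(g).\tag{1}$$
Thus $h(g)$ is the number of clauses in the minimal conjunctive normal form of $g$.

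A set $W$ of colors is *shattered* if every $Z\subseteq W$ equals $H\cap W$ for some $H\in\mathcal H(g)$. Let $d(g)$ be the largest size of a shattered set. The Sauer–Shelah lemma [16] gives
$$h(g)\le\sum_{i\le d(g)}\binom ki\le(k+1)^{d(g)}.\tag{2}$$

We now define the hard instance. Fix a shattered set $W$ of size $d=d(g)$. We assume $d\ge1$, since otherwise there is no lower bound to prove. Take the system of Section 2 with a prime
$$\Delta k^3+b\le p\le2(\Delta k^3+b),$$
which exists by Bertrand's postulate. Give each line set the cost
$$\gamma=\frac1{k^2p^{\mu-1}}.$$
For each $w\in W$, add a *full set*, which is a copy of $\mathcal U$ with color $w$ and cost 1. The instance is feasible by Lemma 1. If $\Gamma$ denotes the ratio of the largest cost to the smallest, then
$$n\le p^{\mu+1},\qquad m\le p^{\mu+\Delta},\qquad \Gamma=k^2p^{\mu-1}.\tag{3}$$

The adversary repeatedly makes redundant all the full sets that the algorithm owns (see Algorithm 3.1).

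> 1. Let $Z\subseteq W$ be the colors of the full sets bought so far. Initially $Z=\emptyset$.
> 2. If $Z=W$, stop.
> 3. Choose $H\in\mathcal H(g)$ with $H\cap W=Z$.
> 4. Present all elements of $E_H$ that have not yet been presented. This is one *round*.
> 5. If no new full set was bought during the round, stop. Otherwise go to line 1.

**Algorithm 3.1:** The adversary for the online weighted $g$-cover problem.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every nonconstant monotone rule $g$ on $k\ge2$ colors.*

*(a) Online weighted $g$-cover has a deterministic $O(\log m\,(\log n+\log h(g)))$-competitive algorithm.*

*(b) There is an instance with $m,n\le k^{C\log k}$ and at most two cost values on which every deterministic algorithm has ratio at least*
$$\frac{d(g)}2\ \ge\ \frac{\log h(g)}{2\log(k+1)}.$$

*Proof.* Part (a) is the standard reduction. Form a set cover instance whose elements are the pairs $(e,H)\in\mathcal U\times\mathcal H(g)$. Let $S$ cover $(e,H)$ when $e\in S$ and $\chi(S)\notin H$. By (1), a collection satisfies $e$ exactly when it covers every pair $(e,H)$. When $e$ arrives, pass these pairs to the algorithm of [1]. There are $n\,h(g)$ pairs in all, which gives the bound.

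For part (b), run Algorithm 3.1 against any deterministic algorithm. We prove three claims:

1. There are at most $d$ rounds.
2. The algorithm pays at least $d$.
3. $OPT\le2$.

First, every round starts with $Z\ne W$, and $Z$ grows strictly from each round to the next. This gives claim 1.

Second, if the adversary stops in line 2, the algorithm has bought $d$ full sets. Suppose that it stops in line 5, and let $H$ be its last choice. All purchased full sets then have colors in $H$. Since $g(H)=0$, every element of $E_H$ must lie in a purchased set whose color is outside $H$, and this must be a line set. By Lemma 1, these line sets cost at least
$$\gamma\cdot\frac{(p-b)p^{\mu-1}}{\Delta}=\frac{p-b}{\Delta k^2}\ge k\ge d.$$
This gives claim 2.

Third, choose $w^*\in W$ that is outside $Z$ at the start of the last round. Since $Z$ only grows, $w^*$ lies in none of the sets $H$ chosen by the adversary. Buy the full set of color $w^*$. For each chosen $H$ and each $w\in H$, also buy the $p^{\mu-1}$ line sets of color $w$ that cover $E_H$.

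Each element of $E_H$ now sees all the colors of $H\cup\{w^*\}$, and $g(H\cup\{w^*\})=1$ because $H$ is maximal. The total cost is at most
$$1+d\,k\,p^{\mu-1}\gamma=1+\frac dk\le2.$$
This gives claim 3.

So the ratio is at least $d/2$ for every permitted choice of $b$ and $\mu$, and (2) gives the second inequality. Finally, take $b=2$ and $\mu=\lceil\log k\rceil$. Then $\Delta=\mu$ and $p=O(k^3\log k)$, so (3) gives $m,n\le k^{O(\log k)}$. □

In particular, a family of rules has a deterministic ratio polylogarithmic in $mn$ if and only if $\log h(g)$ is polylogarithmic in $k$ throughout the family. Here are two examples.

- For the rule "at least $R$ of the $k$ colors", $\mathcal H(g)$ consists of all $(R-1)$-subsets. Hence $d(g)=\min\{R-1,\,k-R+1\}$.
- Let the colors be the edges of the complete graph on $r\ge3$ vertices, and require the colors seen by an element to connect all the vertices. Then $\mathcal H(g)$ consists of the complements of cuts, and the edges $\{1,3\},\dots,\{1,r\}$ are shattered. The deterministic ratio is at least $(r-2)/2$, although the constraint is submodular.

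**Theorem 2.** *The following hold for online weighted colorful multi-cover. The lower bounds therefore also hold for online weighted submodular cover with a known family of matroid rank functions.*

*(a) For every $R\ge2$, there is an instance with all requirements equal to $R$ and with $m,n\le R^{O(\log R)}$ on which every deterministic algorithm has ratio at least $(R-1)/2$. As $R$ grows, this is $2^{\Omega(\sqrt{\log(mn)})}$.*

*(b) There is a deterministic $O(\log m\,(\log n+R\log m))$-competitive algorithm.*

*(c) For every integer $a\ge1$, no deterministic algorithm has ratio $O\big((n\Gamma)^{1/(81a)}\log^a(mnR)\big)$ on all instances.*

*Proof.* For (a), apply Theorem 1(b) to the first example with $k=2(R-1)$, so that $d(g)=R-1$. The last assertion follows from $\log(mn)=O(\log^2R)$.

For (b), the reduction in Theorem 1(a) also works when each element has its own rule. The rule of $e$ has $\binom{k}{r_e-1}\le m^R$ clauses.

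For (c), use the same rule as in (a), but take $\mu=3a$ and $b=\lceil k^{1/\mu}\rceil$. For large $k$ we have $\Delta\le\mu k^{1/\mu}$ and $p\le k^4$. By (3),
$$n\Gamma\le k^{8\mu+2}\le k^{27a},\qquad \log(mnR)=O(k^{1/(3a)}\log k).$$
The proposed ratio would be $O(k^{2/3}\log^ak)$ on these instances. The proof of Theorem 1 shows that the ratio is at least $d(g)/2=k/4$, a contradiction. □

## 4 A Deterministic Algorithm for the Online Submodular Cover Problem with Unit Costs

In this section, we show that the lower bound disappears when all costs are equal. Write
$$f_e(S\mid T)=f_e(T\cup\{S\})-f_e(T),\qquad u_e(T)=f_e(\mathcal S)-f_e(T),\qquad L=\lceil\log(2mnR)\rceil.$$
Thus $T$ satisfies $e$ exactly when $u_e(T)=0$.

We describe a procedure that is given a guess $K=2^J\le2m$ for the optimum. It has levels $j=0,\dots,J$, and we put $K_j=K/2^j$. Each level rounds a fractional solution to the problem left by the earlier levels. A level need not satisfy the elements. It only has to halve the optimum of the remaining problem. This weaker goal fails with probability small enough for a union bound over everything the adversary can do.

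Level $j$ keeps a vector $x^j\in\mathbb R_{>0}^{\mathcal S}$ and a purchased collection $A_j$. Let $B_j=A_0\cup\dots\cup A_{j-1}$, with $B_0=\emptyset$. We say that level $j$ *certifies* $e$ if Wolsey's inequalities [17] hold relative to $B_j$:
$$\sum_{S\in\mathcal S}x^j_S\,f_e(S\mid T)\ge u_e(T)\qquad\text{for all }T\supseteq B_j.\tag{4}$$

For a nonnegative vector $\delta$ of total mass at most 1, a *draw from $\delta$* returns $S$ with probability $\delta_S$ and returns nothing with the remaining probability. Put $\lambda_j=96\cdot2^jL^4$. To *apply an increment $\delta$ at level $j$* means to add $\delta$ to $x^j$, make $4L\lambda_j$ independent draws from $\delta$, and add the results to $A_j$. Each level starts with $x^j=0$ and $A_j=\emptyset$, and immediately applies the increment $(1/m,\dots,1/m)$.

A *step* $(j,e)$ does nothing if level $j$ certifies $e$. Otherwise, it takes the first $T$, in a fixed order, that violates (4). It then applies at level $j$ the increment
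$$\delta_S=a_Sx^j_S,\qquad\text{where } a_S=\frac{f_e(S\mid T)}{u_e(T)}\in[0,1].\tag{5}$$
Since (4) is violated, $\sum_S\delta_S<1$.

A *history* is a sequence of pairs $(j,e)$. It is *short* if, for every $j$, it has fewer than $K_jL$ pairs of level $j$. To *run* a history means to initialize the levels and perform its steps in order.

We attach an independent random seed to the initialization of each level and to each nonempty short history. A step takes its draws from the seed of the prefix that ends with that step. The proof below fixes all the seeds before any element arrives, which makes Algorithm 4.1 deterministic.

> 1. Initialize the levels, and let $\pi$ be the empty history.
> 2. When an element $e$ arrives, repeat lines 3–5 while some level does not certify $e$.
> 3. Let $j$ be the smallest such level.
> 4. If $\pi$ followed by $(j,e)$ is not short, reject the guess $K$ and halt.
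> 5. Otherwise, append $(j,e)$ to $\pi$ and perform this step.

**Algorithm 4.1:** The procedure for unit-cost submodular cover with guess $K$.

We need the following variant of the rounding lemma of Gupta and Levin [10, Lemma 9].

**Lemma 2.** *Let $\delta^1,\dots,\delta^s$ be nonnegative vectors, each of mass at most 1, with sum $x$. Suppose that $\sum_Sx_Sf_e(S\mid T)\ge u_e(T)$ for all $T\supseteq B$. If $Y$ consists of $r$ independent draws from each $\delta^i$, then $B\cup Y$ fails to satisfy $e$ with probability at most $R2^{-r}$.*

*Proof.* Fix $T_0\supseteq B$, and obtain $T_i$ from $T_{i-1}$ by adding one draw from $\delta^i$. By submodularity,
$$u_e(T_0)-\mathbb E\,u_e(T_s)=\sum_{i=1}^s\mathbb E\sum_S\delta^i_Sf_e(S\mid T_{i-1})\ge\mathbb E\sum_Sx_Sf_e(S\mid T_s)\ge\mathbb E\,u_e(T_s).$$
So one pass at least halves the expected value of $u_e$, and $r$ passes leave at most $R2^{-r}$. Since $u_e$ is a nonnegative integer, Markov's inequality finishes the proof. □

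We also use McDiarmid's inequality [14]. If $\varphi$ is a function of $M$ independent variables, and changing one variable changes $\varphi$ by at most $\eta$, then for $z>0$,
$$\Pr[\varphi\ge\mathbb E\varphi+z]\le\exp\!\big(-2z^2/(M\eta^2)\big).\tag{6}$$

**Theorem 3.** *For every known family of $n$ monotone submodular functions $f_e:2^{\mathcal S}\to\{0,\dots,R\}$, unit-cost online submodular cover has a deterministic $O(\log^7(mnR))$-competitive algorithm, with no restriction on running time. If the costs lie within a factor $\Gamma$ of one another, the ratio is $O(\Gamma\log^7(mnR))$.*

*Proof.* Write $B_j(\pi')$ for the value of $B_j$ after running the history $\pi'$. We prove three claims:

1. Consider the first $\tau$ increments of the form (5) at level $j$. Suppose there is one collection $Q$, with $|Q|\le K_j$, such that just before each of them $B_j\cup Q$ satisfies the element of that step. Then $\tau<K_jL$.
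2. The seeds can be fixed so that the following holds for every short history $\pi$ and every level $j$. There is a collection $Q$, with $|Q|\le K_j/2$, such that $B_{j+1}(\pi')\cup Q$ satisfies $e$ whenever $\pi'$ is a prefix of $\pi$ and level $j$ certifies $e$ after $\pi'$. Prefixes include the empty history and $\pi$ itself.
3. With these seeds, Algorithm 4.1 satisfies each element unless it rejects, and it rejects only if $OPT>K$. It buys $O(KL^7)$ sets.

**First, we prove claim 1.** Assume $\tau\ge1$. At each of these steps $T\cup Q$ satisfies $e$, because $T\supseteq B_j$. Submodularity gives $\sum_{S\in Q}a_S\ge1$. Hence $Q$ is nonempty, and the step multiplies $\prod_{S\in Q}x^j_S$ by $\prod_{S\in Q}(1+a_S)\ge2$.

If the coordinate $x^j_S$ changes in a step, then $a_S\ge1/R$ and $a_Sx^j_S<1$. So this coordinate is below $R$ before the step and below $2R$ after it. All coordinates start at $1/m$. Therefore
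$$2^\tau\le\prod_{S\in Q}(m\,x^j_S)<(2mR)^{K_j}\le2^{K_jL}.$$

**Second, we prove claim 2.** Fix $\pi$ and $j$, and condition on the seeds that levels $0,\dots,j-1$ use along $\pi$. Neither (4) nor (5) depends on $A_j$ or on later levels. So the conditioning determines every $B_j(\pi')$, all increments of level $j$, and the set
$$\mathcal P=\{(\pi',e):\pi'\text{ is a prefix of }\pi\text{ and level }j\text{ certifies }e\text{ after }\pi'\}.$$
The draws of level $j$ remain independent. The level has at most $K_jL$ increments, counting the initial one. A short history has length less than $2KL$, so $|\mathcal P|\le2KLn$.

Divide the draws of each increment into $4L$ *slots* of $\lambda_j$ draws each. There are $\sigma\le4K_jL^2$ slots in total. Let $y$ be any assignment of one outcome, either a set or nothing, to each slot. Let $Y(\pi')$ be the collection of sets that $y$ assigns to the increments applied while running $\pi'$. Define
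$$\psi(y)=\min\{|Q| : B_j(\pi')\cup Y(\pi')\cup Q\text{ satisfies }e\text{ for all }(\pi',e)\in\mathcal P\}.$$
We have $\psi\le m$. Changing the outcome of one slot changes $\psi$ by at most 1, since the lost set can be added to $Q$.

Suppose that $y$ consists of one independent draw per slot. Apply Lemma 2 with $r=4L$ to each pair in $\mathcal P$. Since $2mnR\le2^L$ and $K\le2^L$, we obtain
$$\mathbb E\,\psi(y)\le m\cdot2KLn\cdot R\,2^{-4L}\le L\,2^{-2L}\le\frac14.\tag{7}$$

There are $\lambda_j^\sigma$ ways to select one of the actual draws from each slot. Let $\varphi$ be the average of $\psi$ over these selections. By (7), $\mathbb E\varphi\le1/4\le K_j/4$.

Each of the $\sigma\lambda_j$ draws appears in a $1/\lambda_j$ fraction of the selections, so changing it changes $\varphi$ by at most $1/\lambda_j$. Now (6), with $z=K_j/4$, gives
$$\Pr\Big[\varphi>\frac{K_j}2\Big]\le\exp\Big(-\frac{K_j^2\lambda_j}{8\sigma}\Big)\le\exp\Big(-\frac{K_j\lambda_j}{32L^2}\Big)=\exp(-3KL^2).\tag{8}$$
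If $\varphi\le K_j/2$, then some selection has $\psi\le K_j/2$. For this selection, $B_j(\pi')\cup Y(\pi')\subseteq B_{j+1}(\pi')$ for every prefix $\pi'$. So the required $Q$ exists for $\pi$ and $j$. The bound (8) holds for every value of the conditioned seeds, and hence also without conditioning.

There are $(J+1)n\le Kn\le2^L$ possible pairs $(j,e)$. So there are fewer than $2^{2KL^2}$ short histories, and fewer than $2^{3KL^2}$ choices of $(\pi,j)$. By (8) and the union bound, some choice of seeds works for all of them. The seeds matter only through a finite table of outcomes, so a suitable table can be found by exhaustive search.

**Third, we prove claim 3.** The loop in line 2 ends, because short histories have bounded length. If it ends without rejection, level $J$ certifies $e$. The collection $Q$ that claim 2 gives for this level has size at most $K_J/2=1/2$, so it is empty. Thus the purchased collection $B_{J+1}$ satisfies $e$.

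Suppose that the procedure rejects at level $j$ with current history $\pi$. It has made $K_jL-1$ increments of the form (5) at this level, and the refused step would make one more.

If $j\ge1$, line 3 ensures that level $j-1$ certified the element of each of these $K_jL$ steps just before that step. Claim 2 for $\pi$ and level $j-1$ then gives a collection of size at most $K_{j-1}/2=K_j$ that meets the hypothesis of claim 1 with $\tau=K_jL$. This contradicts claim 1, so $j=0$. Since $B_0=\emptyset$, claim 1 now shows that no $K$ sets satisfy all the presented elements. Hence $OPT>K$.

Level $j$ buys at most $K_jL\cdot4L\lambda_j=384KL^6$ sets, and there are $J+1\le L+1$ levels. This completes claim 3.

**Finally, we remove the guess.** Ignore the elements satisfied by the empty collection. When the first other element arrives, start the procedure with $K=1$. After a rejection, keep all purchases, double $K$, and start a fresh copy of the procedure with the current element.

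By claim 3, every guess satisfies $K\le2\,OPT\le2m$. The guesses form a geometric sequence, so $O(L^7\,OPT)$ sets are bought in total. For unequal costs, running the same algorithm and ignoring the costs loses at most a further factor $\Gamma$. □

## 5 Conclusion

We have shown that the deterministic ratio of online weighted covering under a monotone color rule is governed, up to polylogarithmic terms, by the logarithm of the number of clauses of the rule. Consequently, the polylogarithmic randomized guarantee for online weighted submodular cover has no deterministic counterpart, even when all constraints are known and each merely counts colors. For unit costs a counterpart exists, given unlimited computation.

Our hard instances have size quasi-polynomial in $R$. It remains open whether colorful multi-cover has a deterministic lower bound of $(mn)^{\Omega(1)}$. It is also open whether a polylogarithmic ratio for unit-cost submodular cover can be attained deterministically in polynomial time.
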